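\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Minimal Penalties for Order Selection in Factor Analysis with Heavy-Tailed Independent Factors and Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Hirose proved strong consistency of the Bayesian information criterion (BIC) for the number of factors under conditions that include finite fourth moments. We determine how far this moment condition can be lowered for a fixed-dimensional factor model with mutually independent factors and errors. The candidate models have diagonal error covariances and no bounds on scale, they include the true loading pattern, and their complexity counts separate the true order from higher ones. Two disjoint full-rank sets of indicators are assumed to have errors of finite variance. The BIC is then consistent in probability with no further moment condition, and strongly consistent if all variances are finite. However, given two further indicators and a candidate with an extra factor on them, one error of infinite variance can make the BIC overfit infinitely often, almost surely. With at most one infinite variance, the smallest order of penalty that is always strongly consistent is $\log n\,\log\log\log n$. With no restriction on the remaining tails, the penalty $\log n\,\log\log\log n\,(\log^{*}n)^{\alpha}$ is always strongly consistent if and only if $\alpha>1$, where $\log^*$ is the inverse of the tower function. These results follow from a sharp distribution-free strong law for the sample correlation of two independent variables.
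\end{abstract}

\paragraph{Keywords.}
Bayesian information criterion; factor analysis; heavy tails; minimal penalty; sample correlation; strong consistency.

\section{Introduction}\label{sec:intro}

Factor analysis explains the dependence among $p$ observed variables by a few common factors and by errors that are specific to each variable. The model is usually fitted by Gaussian likelihood, often after standardization and with little knowledge of the tails of the data. The number of factors is then chosen by subtracting from the maximized log-likelihood a multiple $b_n$ of a parameter count. The BIC of \citet{Schwarz} takes $b_n=\frac12\log n$.

\citet{NH} recently justified this practice in fixed dimension. Under finite fourth moments, two geometric conditions that are automatic for a correctly specified covariance, and a separation condition on the counts, they show that the selected order converges almost surely whenever $\log\log n\ll b_n\ll n$. The scale $\log\log n$ is familiar from \citet{HQ} and, for mixtures, from \citet{GvH}. The BIC lies well inside the admissible range, and \citeauthor{NH} leave open the identification of a canonical or minimal penalty within it. This suggests two questions. How much of the moment condition can be exchanged for the room between $\log\log n$ and $\log n$? Which penalty is needed when the tails are unknown?

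For general laws the first question has a short answer. A theorem of \citet{EL} implies that the fourth moment can be weakened by a factor $\log\log\|X\|/\log\|X\|$, and by no more (Proposition~\ref{prop:dependent}). Much more is possible when the factors and errors are independent, and not merely uncorrelated. The asymptotic robustness theory of \citet{AA88}, \citet{BS} and \citet{AA90} shows that independence preserves normal-theory limit distributions far beyond the Gaussian case, with second moments in place of fourth. That theory concerns convergence in distribution. It does not describe almost-sure behavior or cover infinite variances.

Our main contribution is a set of matching upper and lower bounds for the independent model. Call the factors and the errors the latent variables. Under the structural conditions of Assumption~\ref{ass:main}, which require finite variance of only $2q_0$ errors when there are $q_0$ factors, the following penalties are strongly consistent.
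\begin{center}
\begin{tabular}{ll}
\hline
Further condition on the latent variables $Z$ & Penalty $b_n$\\
\hline
all but one have $\EE[Z^2\log\log(3+|Z|)]<\infty$ & $\log n$\\
all but one have finite variance & $\log n\,\log\log\log n$\\
none & $\log n\,\log\log\log n\,(\log^*n)^\alpha$, $\alpha>1$\\
\hline
\end{tabular}
\end{center}
Each line is sharp for the dense exploratory family, provided that $p\ge2q_0+2$ and order $q_0+1$ is a candidate. In the first line, $\log\log$ cannot be replaced by a function of smaller order. In the second, every penalty of smaller order fails. In the third, $\alpha=1$ fails. Thus the BIC narrowly misses being strongly consistent for all tails. In the counterexamples, all latent variables are Gaussian except two errors, and those two are symmetric and in the domain of attraction of the normal law.

The proofs reduce the likelihood gain from overfitting to sample correlations between latent variables. Most of the work goes into a theorem about the Pearson correlation $r_n$ of two independent variables, which identifies the almost-sure envelope of $nr_n^2$ over all pairs of distributions. To our knowledge this envelope has not been determined before.

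Section~\ref{sec:notation} sets out the model and the reduction. Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} relates them to earlier work. The proofs are in the appendix.

\section{Notation and technical preliminaries}\label{sec:notation}

\subsection{Mathematical setup and notation}

Write $[p]=\{1,\dots,p\}$ and $\lg=\log_2$. Let $Lx=\log\max\{e,x\}$, $L_2x=L(Lx)$ and $L_3x=L(L_2x)$. The tower sequence and its inverse are
\[
\tau_0=1,\qquad \tau_{m+1}=2^{\tau_m},\qquad \log^*x=\min\{m\ge1:\tau_m\ge x\}.
\]
Throughout, $h:[1,\infty)\to[1,\infty)$ is nondecreasing. We are concerned with whether
\begin{equation}\label{eq:test}
\sum_{m\ge1}\frac1{h(\tau_m)}<\infty .
\end{equation}
For $h=(\log^*)^\alpha$, this holds exactly when $\alpha>1$.

A random variable is nondegenerate if it is not almost surely constant. Sample variances and covariances are centered at the sample mean and have divisor $n$. A sample correlation is set to zero if either sample variance vanishes. The constants $c,C\in(0,\infty)$ may depend on the distributions and the model, and may change from line to line.

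\subsection{Covariance classes and the selector}

There are finitely many candidate models. Model $k$ has an order $q_k$, a support pattern $E_k\subseteq[p]\times[q_k]$, a fixed complexity count $d_k>0$, and the covariance class
\[
\mathcal F_k=\{\Lambda\Lambda^\top+\Psi:\ \Lambda\in\mathbb R^{p\times q_k}\text{ vanishes off }E_k,\ \Psi\succ0\text{ is diagonal}\}.
\]
Given observations with sample covariance $S_n$, put
\[
\ell_n(\Sigma)=-\frac n2\{\log\det\Sigma+\tr(S_n\Sigma^{-1})\},\qquad T_{k,n}=\sup_{\Sigma\in\mathcal F_k}\ell_n(\Sigma).
\]
For deterministic $b_n>0$, let $\widehat q_n$ be the order of the first model that maximizes $T_{k,n}-b_nd_k$. If $S_n$ is singular, set $\widehat q_n=0$. The selector is unchanged if the variables are standardized. The \emph{dense family} has one model of each order $0\le q\le q_{\max}\le p-1$, with full support and count $pq-q(q-1)/2+p$. These counts increase strictly in $q$.

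\citet{NH} use \emph{compact classes}, which impose in addition $\|\Lambda\|_F\le M$ and $\underline\psi I_p\preceq\Psi\preceq\overline\psi I_p$, with $\underline\psi>0$. For iid data with covariance $\Sigma_0\succ0$, their population criterion is $-\frac12\{\log\det\Sigma+\tr(\Sigma_0\Sigma^{-1})\}$. A model is optimal if it attains the largest value of this criterion over all candidates, and $q_*$ is the least order of an optimal model. Their conditions are:
\begin{enumerate}[label=(M\arabic*),nosep]
\item $\EE\|X_1\|^4<\infty$;
\item all optimal models have the same set $\mathcal G_*$ of maximizers;
\item on each optimal model, near $\mathcal G_*$, the criterion is below its maximum by at least a positive multiple of the squared distance to $\mathcal G_*$.
\end{enumerate}
Their Corollary~3.2 states that the BIC order converges almost surely to $q_*$ under (M1)--(M3), provided that each optimal model of order above $q_*$ has a larger count than some optimal model of order $q_*$. We omit the bounds on $\Lambda$ and $\Psi$ because $S_n$ is unbounded when a variance is infinite. Remark~\ref{rem:compact} returns to them.

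\subsection{Technical assumptions}

\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $X_t=\mu+\Lambda_0f_t+\varepsilon_t$ with $\Lambda_0\in\mathbb R^{p\times q_0}$. The vectors $(f_t,\varepsilon_t)$ are iid. Their $s=q_0+p$ coordinates, the latent variables, are mutually independent and nondegenerate.
\item\label{A2} There are disjoint $I,J\subseteq[p]$, each of size $q_0$, such that the row submatrices $\Lambda_I,\Lambda_J$ of $\Lambda_0$ are invertible and the errors indexed by $I\cup J$ have finite variance.
\item\label{A3} Some candidate $k_0$ has order $q_0$ and a pattern containing the support of $\Lambda_0$, and $d_{\min}=\min\{d_k-d_{k_0}:q_k>q_0\}>0$, where $\min\varnothing=\infty$.
\end{enumerate}
\end{assumption}

Condition~\ref{A2} is a rank condition of the type used by \citet{AR}. It keeps the factors from being swamped by the errors, and it is empty when $q_0=0$. If all variances are finite, $q_0$ is the least order of a class containing the true covariance.

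\subsection{Reduction to latent correlations}

Under \ref{A1}, let $D_n=\diag(D_{f,n},D_{\varepsilon,n})$ be the diagonal matrix of sample variances of the latent variables. Let $R_n=(r_{ab,n})$ be their sample correlation matrix, with unit diagonal. Following \citet{AA88}, we compare $S_n$ with a random covariance built from the unobserved sample variances. Define
\[
\Sigma_n=\Lambda_0D_{f,n}\Lambda_0^\top+D_{\varepsilon,n},\qquad \Gamma_n=n\sum_{a<b}r_{ab,n}^2 .
\]

\begin{proposition}[A moment-free likelihood bound]\label{prop:reduction}
Assume \ref{A1}. Almost surely, $S_n\succ0$ for all large $n$. For $n\ge2$ we have $\EE\Gamma_n\le s^2$. If also \ref{A3} holds, $S_n\succ0$ and $\Gamma_n\le n/8$, then
\[
T_{k,n}-T_{k_0,n}\le\ell_n(S_n)-T_{k_0,n}\le\Gamma_n\qquad\text{for every }k.
\]
\end{proposition}

\section{Main results}\label{sec:main}

We begin with the sufficient conditions.

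\begin{theorem}[Consistency under heavy tails]\label{thm:upper}
Suppose that Assumption~\ref{ass:main} holds, $b_n\to\infty$ and $b_n=o(n)$. Then $\widehat q_n\to q_0$ in probability, and
\[
\PP(\widehat q_n>q_0)\le\frac{s^2}{\min\{d_{\min}b_n,\,n/8\}}\qquad(n\ge2).
\]
Moreover, $\widehat q_n\to q_0$ almost surely in each of the following cases.
\begin{enumerate}[label=\textnormal{(P\arabic*)},start=0]
\item\label{P0} All latent variables have finite variance, and $b_n/L_2n\to\infty$.
\item\label{P1} All latent variables $Z$ but at most one have $\EE[Z^2L_2|Z|]<\infty$, and $\liminf b_n/Ln>0$.
\item\label{P2} All latent variables but at most one have finite variance, and $\liminf b_n/(Ln\,L_3n)>0$.
\item\label{P3} $\liminf b_n/(Ln\,L_3n\,h(n))>0$ for some $h$ satisfying \eqref{eq:test}.
\end{enumerate}
\end{theorem}

The BIC is covered by \ref{P0} and \ref{P1}.

\subsection{Lower bounds and the failure of the BIC}

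The next theorem shows that \ref{P1}--\ref{P3} are sharp at every loading matrix that has two rows to spare.

\begin{theorem}[Overfitting infinitely often]\label{thm:lower}
Let $p\ge2q_0+2$, and let $\Lambda_0$ have invertible $q_0\times q_0$ row submatrices on disjoint sets $I,J\subseteq\{3,\dots,p\}$. Suppose that some candidate $k_1$ has order $q_0+1$ and a pattern containing the support of $\Lambda_0$ and the positions $(1,q_0+1)$ and $(2,q_0+1)$. In \ref{A1}, let the factors and the errors numbered $3,\dots,p$ be standard normal.

In each case below, the first two errors can be given symmetric laws in the domain of attraction of the normal law such that, whatever the counts $d_k$,
\[
\PP(\widehat q_n>q_0\text{ for infinitely many }n)=1 .
\]
\begin{enumerate}[label=\textnormal{(N\arabic*)}]
\item\label{N1} $b_n=O(Ln)$. For any prescribed Borel $\varphi:[0,\infty)\to[1,\infty)$ with $\varphi(x)=o(L_2x)$, the second error $Z$ can be chosen with $\EE[Z^2\varphi(|Z|)]<\infty$.
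\item\label{N2} $b_n=o(Ln\,L_3n)$. The second error can be chosen with finite variance.
\item\label{N3} $b_n=O(Ln\,L_3n\,h(n))$ for some $h$ that violates \eqref{eq:test}.
\end{enumerate}
\end{theorem}

In these examples the observations have finite moments of every order below two. Under \ref{A3}, case \ref{N1} gives a model with a single infinite variance in which the BIC is consistent in probability but almost surely does not converge.

\begin{corollary}[The minimal penalty for dense families]\label{cor:dense}
Consider the dense family with $q_0<q_{\max}$ and $p\ge2q_0+2$, and let $b_n=Ln\,L_3n\,h(n)$ be $o(n)$. Then $\widehat q_n\to q_0$ almost surely for every $q_0$-factor law satisfying \ref{A1} and \ref{A2} if and only if \eqref{eq:test} holds. In particular, for $\alpha\ge0$, the penalty $Ln\,L_3n\,(\log^*n)^\alpha$ has this property if and only if $\alpha>1$.
\end{corollary}

\begin{proof}
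The dense family satisfies \ref{A3} and contains a model $k_1$ as in Theorem~\ref{thm:lower}. Apply \ref{P3} and \ref{N3}.
\end{proof}

\subsection{A distribution-free strong law for the sample correlation}

Let $Y$ and $Y'$ be independent nondegenerate real random variables, and let $r_n$ be the sample correlation of the first $n$ terms of an iid sequence of copies of $(Y,Y')$. Both preceding theorems rest on the following result.

\begin{theorem}[The almost-sure envelope of $nr_n^2$]\label{thm:corr}\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\EE[Y'^2L_2|Y'|]<\infty$, then $nr_n^2=o(Ln)$ almost surely. For each $\varphi$ as in \ref{N1}, there is a pair with $\EE[Y'^2\varphi(|Y'|)]<\infty$ and $\limsup nr_n^2/Ln=\infty$ almost surely.
\item If $\EE Y'^2<\infty$, then $nr_n^2=o(Ln\,L_3n)$ almost surely. For each positive sequence $b_n=o(Ln\,L_3n)$, there is a pair with $\EE Y'^2<\infty$ and $\limsup nr_n^2/b_n=\infty$ almost surely.
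\item If \eqref{eq:test} holds, then $nr_n^2=o(Ln\,L_3n\,h(n))$ almost surely for every pair. If \eqref{eq:test} fails, there is a pair with $\limsup nr_n^2/(Ln\,L_3n\,h(n))=\infty$ almost surely.
\end{enumerate}
In all three examples, $Y$ and $Y'$ are symmetric and in the domain of attraction of the normal law.
\end{theorem}

The proof first shows that, on these scales, a large value of $\sqrt n|r_n|$ is caused by a single observation. It then counts the opportunities for such an observation, after sorting each variable into dyadic quantile levels.

\subsection{Compact classes and dependent errors}

\begin{remark}[Compact classes]\label{rem:compact}
The failure in Theorem~\ref{thm:lower} is not caused by noncompactness. Its proof uses upper bounds on $T_{k,n}$, which persist when the classes shrink, and the membership in $\mathcal F_{k_1}$ of one matrix $S_n^\circ$, given in \eqref{eq:Scirc}. After the data are standardized, the loadings of $S_n^\circ$ have squared Frobenius norm at most $p+o(1)$, and its error variances lie between a positive constant and $1+o(1)$. Hence the theorem also holds for compact classes with diagonal errors fitted to the sample correlation matrix, when $M^2>p$, $\overline\psi>1$ and $\underline\psi$ is small enough.
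\end{remark}

Without independence, very little of (M1) can be removed.

\begin{proposition}[The moment threshold for general laws]\label{prop:dependent}
Let $\varphi_0(x)=x^4L_2x/Lx$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The BIC consistency result of \citet{NH} stated in Section~\ref{sec:notation} remains true with \textnormal{(M1)} replaced by $\EE\varphi_0(\|X_1\|)<\infty$.
\item For each Borel $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi=o(\varphi_0)$, there is a law on $\mathbb R^2$ with covariance $I_2$ and $\EE\varphi(\|X_1\|)<\infty$ for which the BIC, comparing the dense orders $0$ and $1$, almost surely selects order $1$ infinitely often. This holds for the classes $\mathcal F_k$ and for their compact versions with $M>0$ and $\underline\psi<1<\overline\psi$.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

\subsection{The origin of the three factors}

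The following heuristic may help in reading the proofs. Since $nr_n^2$ has mean at most about one, it can reach a height $b$ with probability about $1/b$ in each doubling of the sample size. There are about $\log n$ doublings between $n$ and $n^2$. This accounts for the factor $\log n$.

A large correlation arises when rare values of $Y$ and $Y'$ occur in the same observation. One rare value of $Y'$ can serve in many successive ranges $[n,n^2]$, but in the $g$th range from the last it does so with efficiency only $1/g$. There are about $\log\log n$ such ranges below $n$, and the harmonic sum gives $\log\log\log n$.

Finally, a rarer value of $Y'$ with a comparable share of the variance inflates the normalizer and weakens its predecessor. The construction can therefore be repeated at full strength only after a bounded number of exponentiations. This allows about $\log^*n$ rounds and leads to the test \eqref{eq:test}.

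\subsection{Existing strong laws}

For a centered variable in the domain of attraction of the normal law, the self-normalized sum obeys the classical law of the iterated logarithm \citep{GK}; see also \citet{Shao}. One might therefore expect $nr_n^2=O(\log\log n)$ for such variables. Theorem~\ref{thm:corr} shows that this is false. The correlation is normalized by the product of two marginal sums of squares, and not by $\sum_tY_t^2Y_t'^2$.

\citet{DR} obtain limit distributions for sample autocorrelations under regularly varying tails. \citet{LR} and \citet{HM} prove strong laws for the largest entries and the extreme eigenvalues of correlation matrices of growing dimension. Those results concern other asymptotic regimes and restrict the distribution. The distribution-free antecedent of Theorem~\ref{thm:corr} is the permutation variance $1/(n-1)$ of \citet{Pitman}, which gives $nr_n^2=O_{\PP}(1)$. Our reduction to one observation uses the classical idea that deleting extreme terms improves the almost-sure behavior of a sum \citep{Mori}.

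\subsection{Related work on the number of factors}

\citet{DMW} derive the singular BIC for probabilistic principal component analysis and study its consistency. Their departures from the BIC come from the geometry of a Gaussian model, whereas ours come from the tails of the data. \citet{CYC} address heavy tails in large panels by constructing robust estimators. The present results concern the ordinary Gaussian criterion in fixed dimension, and they are not lower bounds for other procedures.

\subsection{Limitations and extensions}

Apart from Proposition~\ref{prop:dependent}, the results require independent latent variables, a correct loading structure among the candidates, and diagonal error covariances. Spherical classes cannot absorb the separate sample variances of the errors, so the reduction does not apply to them. We have not sought the sharp constant in case \ref{P0}.

The counterexamples have irregular tails, and the overfitting that we exhibit occurs at rare and extremely large sample sizes. They show what a strong consistency theorem can assert, and they are not evidence of poor performance at ordinary sample sizes. A necessary and sufficient condition for $nr_n^2=o(\log n)$ at a given pair of laws is not obtained here.

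\appendix

\section{Proof of the preliminary proposition}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
For $v\ne0$, the variable $v^\top X_1$ is a sum of independent terms, at least one of which is nondegenerate. The support of $X_1$ therefore lies in no affine hyperplane, and almost surely $S_n\succ0$ eventually.

Fix two latent variables. Condition on the sample of the first and on the unordered sample of the second. Unless one sample is constant, their correlation has the law of $\sum_tu_tv_{\pi(t)}$, where $u,v$ are unit vectors with zero sum and $\pi$ is a uniform permutation. Since $\EE v_{\pi(t)}^2=1/n$ and $\EE v_{\pi(t)}v_{\pi(t')}=-1/\{n(n-1)\}$ for $t\ne t'$, the second moment is $1/(n-1)$. Hence $\EE\Gamma_n\le\binom s2n/(n-1)\le s^2$.

Let $W=[\Lambda_0\ \ I_p]$, so that $S_n=WD_n^{1/2}R_nD_n^{1/2}W^\top$ and $\Sigma_n=WD_nW^\top$. If $S_n\succ0$, then $\Sigma_n\succ0$ because $R_n\preceq sI_s$. Define
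\[
\|G\|_n=\|\Sigma_n^{-1/2}G\Sigma_n^{-1/2}\|_F .
\]
The rows of $\Sigma_n^{-1/2}WD_n^{1/2}$ are orthonormal. Thus, for every $s\times s$ matrix $G$,
\begin{equation}\label{eq:contract}
\|WD_n^{1/2}GD_n^{1/2}W^\top\|_n\le\|G\|_F,\qquad\text{and in particular}\quad\|S_n-\Sigma_n\|_n^2\le2\Gamma_n/n .
\end{equation}
If $\Gamma_n\le n/8$, the eigenvalues $\lambda_i$ of $\Sigma_n^{-1}S_n$ are at least $1/2$, and
\[
\ell_n(S_n)-\ell_n(\Sigma_n)=\frac n2\sum_i(\lambda_i-1-\log\lambda_i)\le\frac n2\sum_i(\lambda_i-1)^2\le\Gamma_n .
\]
Finally, $T_{k,n}\le\ell_n(S_n)$ for all $k$, and $T_{k_0,n}\ge\ell_n(\Sigma_n)$ because $\Sigma_n$ is in the closure of $\mathcal F_{k_0}$.
\end{proof}

\section{Auxiliary lemmas and technical results}

In Sections~\ref{app:levels}--\ref{app:construction}, $(Y_t,Y'_t)$ are iid copies of a pair of independent nondegenerate variables. Primed symbols refer to $Y'$, and $k$ denotes a level and not a model. Put
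\[
Q_n=\sum_{t=1}^nY_t^2,\qquad \overline Q_n=\sum_{t=1}^n(Y_t-\bar Y_n)^2,\qquad M_n^2=\frac{n\max_{1\le t\le n}Y_t^2Y_t'^2}{Q_nQ'_n},
\]
with $0/0=0$.

\subsection{Quantile levels and the role of a single observation}\label{app:levels}

Almost surely, for all large $n$,
\begin{equation}\label{eq:center}
cn\le\overline Q_n\le Q_n\le C\overline Q_n .
\end{equation}
The first inequality follows from $\overline Q_n\ge\frac12\sum_{i\le n/2}(Y_{2i}-Y_{2i-1})^2$ and the strong law. For the last, choose $u$ with $\PP(|Y|\le u)>1/2$. Eventually $\overline Q_n\ge\frac n2(|\bar Y_n|-u)_+^2$, and so $Q_n=\overline Q_n+n\bar Y_n^2\le5\overline Q_n+2nu^2$.

Let $\gamma$ be the nonincreasing quantile function of $Y^2$. After enlarging the probability space, we may write $Y_t^2=\gamma(\xi_t)$ with $\xi_t$ uniform on $(0,1)$, where $(Y_t,\xi_t)_t$ and $(Y'_t,\xi'_t)_t$ are independent iid sequences. The \emph{level} $\nu_t$ is the integer $x\ge1$ such that $2^{-x}<\xi_t\le2^{1-x}$. Thus $\PP(\nu_t=x)=\PP(\nu_t>x)=2^{-x}$. Define
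\[
a_x=2^{-x}\gamma(2^{-x}),\qquad A_k=\sum_{x=1}^ka_x,\qquad A_0=0 .
\]
Then $Y_t^2\le2^xa_x$ at level $x$, and $Y_t^2\ge2^xa_x$ at level $x+1$. In particular, $\EE[Y_t^2\one\{\nu_t\le k\}]\le A_k$. Also $A_k>0$ for large $k$.

The number of $t\in[2^j]$ at level $x+1$ is binomial with mean $2^{j-x-1}$. By Chernoff's bound, it is less than half its mean with probability at most $\exp(-2^{j-x-4})$. A union bound over $x\le k$ gives
\begin{equation}\label{eq:lowerQ}
\PP(Q_{2^j}<2^{j-2}A_k)\le C\exp(-2^{j-k-4}),\qquad0\le k\le j .
\end{equation}

\begin{lemma}[Reduction to one observation]\label{lem:one}
Almost surely,
\[
M_n-O\big((Ln)^{2/5}\big)\le\sqrt n\,|r_n|\le CM_n+O\big((Ln)^{2/5}\big).
\]
\end{lemma}

\begin{proof}
Let $2^j<n\le2^{j+1}$ and $k=j-\lceil(\lg j)/20\rceil$, so that $j^{1/20}\le2^{j-k}<2j^{1/20}$. Write $A=A_k$, $A'=A'_k$ and $\Delta_n=(Q_nQ'_n/n)^{1/2}$. Each exceptional probability below is summable in $j$. By the Borel--Cantelli lemma, the resulting bounds hold almost surely for all large $j$, uniformly over $n$ in the block.

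By \eqref{eq:lowerQ}, $Q_n\ge nA/8$ and $Q'_n\ge nA'/8$. Hence
\begin{equation}\label{eq:Delta}
\max\big\{\sqrt{nAA'},\ \sqrt{Q_nA'},\ \sqrt{AQ'_n}\big\}\le8\Delta_n .
\end{equation}
Let $m=\EE[Y_1\one\{\nu_1\le k\}]$, and split $Y_t-m=\widetilde Y_t+\widehat Y_t$, where
\[
\widetilde Y_t=Y_t\one\{\nu_t\le k\}-m,\qquad\widehat Y_t=Y_t\one\{\nu_t>k\}.
\]
Then $m^2\le A$, $\EE\widetilde Y_t=0$ and $\EE\widetilde Y_t^2\le A$. Call $t$ \emph{extreme} if $\max\{\nu_t,\nu'_t\}>k$. By Chernoff's bound, at most $16j^{1/20}$ indices in $[2^{j+1}]$ are extreme, except with probability $\exp(-cj^{1/20})$.

Put $\chi=j^{1/3}(2^jAA')^{1/2}$. Call $t$ \emph{bad} if one of the following holds:
\begin{gather*}
|\widetilde Y_t\widetilde Y'_t|>\chi;\qquad\min\{\nu_t,\nu'_t\}>k;\\
\nu_t>k\text{ and }|\widetilde Y'_t|>j^{1/3}\sqrt{A'};\qquad\nu'_t>k\text{ and }|\widetilde Y_t|>j^{1/3}\sqrt A .
\end{gather*}
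By independence and Chebyshev's inequality, this has probability at most
\[
2^{-j}j^{-2/3}+4^{-k}+2^{1-k}j^{-2/3}\le C2^{-j}j^{-37/60}.
\]
Thus $[2^{j+1}]$ contains at most one bad index, except with probability $Cj^{-37/30}$.

Let $\zeta_t=(Y_t-m)(Y'_t-m')$ and $\zeta_t^\circ=\widetilde Y_t\widetilde Y'_t\one\{|\widetilde Y_t\widetilde Y'_t|\le\chi\}$. We have $|\EE\zeta^\circ_t|\le AA'/\chi$ and $\EE(\zeta_t^\circ)^2\le AA'$. Bernstein's maximal inequality gives
\[
\max_{n\le2^{j+1}}\Big|\sum_{t\le n}\zeta_t^\circ\Big|\le2j^{2/5}(2^jAA')^{1/2},
\]
except with probability $2\exp(-cj^{1/15})$. If $t\le n$ is not bad, then $\zeta_t-\zeta_t^\circ=\widehat Y_t\widetilde Y'_t+\widetilde Y_t\widehat Y'_t$. This vanishes unless $t$ is extreme, and it is $O(j^{1/3}\Delta_n)$ by \eqref{eq:Delta}, since $\widehat Y_t^2\le Q_n$ and $\widehat Y_t'^2\le Q_n'$. Also $|\zeta^\circ_t|\le\chi=O(j^{1/3}\Delta_n)$ for every $t$. As $1/3+1/20<2/5$, the terms $\zeta_t$ with $t\le n$ not bad have sum $O(j^{2/5}\Delta_n)$, and each is $O(j^{1/3}\Delta_n)$. At most one term remains. Therefore
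\[
\Big|\sum_{t\le n}\zeta_t\Big|=\max_{t\le n}|\zeta_t|+O(j^{2/5}\Delta_n)=\Delta_n\{M_n+O(j^{2/5})\},
\]
where the last step uses $|\zeta_t-Y_tY'_t|=O(\Delta_n)$, again by \eqref{eq:Delta}.

By Kolmogorov's inequality, $\max_{n\le2^{j+1}}|\sum_{t\le n}\widetilde Y_t|\le j(2^jA)^{1/2}$ except with probability $2j^{-2}$. Adding the extreme terms gives $\sum_{t\le n}(Y_t-m)=O(j\sqrt{Q_n})$, and likewise for $Y'$. Replacing $m,m'$ by the sample means therefore changes $\sum_{t\le n}\zeta_t$ by $O(j^2n^{-1/2}\Delta_n)$. Consequently
\[
\sqrt n\,|r_n|=\Big(\frac{Q_nQ'_n}{\overline Q_n\overline Q{}'_n}\Big)^{1/2}\{M_n+O(j^{2/5})\},
\]
and \eqref{eq:center} completes the proof.
\end{proof}

\subsection{Counting bounds}\label{app:counting}

In this subsection assume that $\PP(Y=0)=\PP(Y'=0)=0$, so that all $a_x,a'_x$ are positive. Define
\[
w_k(x)=a_x/A_k\quad(1\le x<k),\qquad w_k(k)=1 .
\]
These weights are at most $1$ and are nonincreasing in $k\ge x$. For an integer $l\ge1$, the sum of $w_{x+l}(x)$ over any $l$ consecutive values of $x$ is at most $1$, because each denominator is at least the sum of the numerators. Hence
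\begin{equation}\label{eq:runs}
\sum_{2^i\le x<2^{i+1}}w_{x+l}(x)\le\lceil2^i/l\rceil .
\end{equation}

Put $\psi(z)=1/\lg(2z)$ for $z>1$, and $\psi(z)=0$ otherwise. If nonnegative numbers $z_i$, $i\ge i_0$, satisfy $z_{i_0}\le z$ and $z_{i+1}\le z_i/2$, then
\begin{equation}\label{eq:harmonic}
\sum_{i\ge i_0}\psi(z_i)\le CL_2z .
\end{equation}
Indeed, for $z>1$ at most $1+\lg z$ terms are nonzero, and the $l$th of these from the end is at most $1/l$.

\begin{lemma}[One block of levels]\label{lem:block}
For $i\ge0$ and $z\ge0$,
\[
\Phi_i(z):=\sum_{2^i\le x<2^{i+1}}\ \sum_{g\ge0}2^g\,\one\{2^g<z\,w_{x+g}(x)\}\le Cz\{1+2^i\psi(z)\}.
\]
\end{lemma}

\begin{proof}
The sum vanishes for $z\le1$. For $z>1$, let $l=\lceil\frac12\lg(2z)\rceil$. The terms with $g<l$ total at most $2^{i+l}\le2^{i+1}\sqrt{2z}\le C2^iz\psi(z)$. For fixed $x$, the terms with $g\ge l$ are distinct powers of two below $zw_{x+l}(x)$, so they total at most $2zw_{x+l}(x)$. Now apply \eqref{eq:runs}.
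\end{proof}

Given a nondecreasing sequence $(K_i)_{i\ge0}$ with $1\le K_i\le2^i$, write
\begin{equation}\label{eq:beta}
B_i=2^iK_i,\qquad\beta_k=B_i\quad\text{for }2^i\le k<2^{i+1}.
\end{equation}

\begin{lemma}[All pairs of levels]\label{lem:pairs}
Suppose that \eqref{eq:test} holds, and take $K_i=\min\{\lg(i+2)\,h(2^{2^i}),\,2^i\}$. Then, for $0<\theta\le1$,
\[
H(\theta):=\sum_{k\ge1}\ \sum_{1\le x,y\le k}2^{k-x-y}\,\one\{\theta\beta_k2^{k-x-y}<w_k(x)w'_k(y)\}\le C\theta^{-2}.
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $y\le x$. Write $k=x+g$, and let $2^i\le x<2^{i+1}$, so that $\beta_k\ge B_i$.

First suppose that $y\ge2^i$, and let $l=\lceil2^{i-1}\rceil$. The terms with $g<l$ total at most $2^{i+l+1-2^i}$. For fixed $x,y$, those with $g\ge l$ total at most $2w_{x+l}(x)w'_{y+l}(y)/(\theta B_i)$. By \eqref{eq:runs}, the sum of the latter over $x,y$ is at most $8/(\theta B_i)$. Summing over $i$ gives $O(\theta^{-1})$.

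Now suppose that $y<2^i$, and put
\[
\omega_{i,y}=a'_y/A'_{2^i},\qquad z_{i,y}=2^y\omega_{i,y}/(\theta B_i).
\]
Then $w'_k(y)\le\omega_{i,y}$ and $\sum_{y<2^i}\omega_{i,y}\le1$. The terms with given $i,y$ total at most $2^{-y}\Phi_i(z_{i,y})$. By Lemma~\ref{lem:block}, their sum over $i,y$ is at most $C\theta^{-1}(1+\Xi)$, where
\[
\Xi=\sum_{i\ge0}\ \sum_{y<2^i}\frac{\omega_{i,y}\,\psi(z_{i,y})}{K_i}.
\]
It remains to show that $\Xi\le C\theta^{-1}$. Each $i$ contributes at most $1$, so we may restrict to $i\ge8$.

Consider the terms with $y\ge i^2$. Those with $\omega_{i,y}\le2^{-y/2}$ have a bounded sum. For the others, $B_i\le4^i$ gives $\lg z_{i,y}\ge y/2-2i\ge i^2/4$, so they contribute at most $\sum_i4/i^2$.

For the terms with $y<i^2$, fix $y$. Then $i\ge i_y:=\max\{8,\lfloor\sqrt y\rfloor+1\}$, and $y<i_y^2\le2^{i_y}$. We have $z_{i+1,y}\le z_{i,y}/2$ and $z_{i,y}\le2^y/\theta$. Hence \eqref{eq:harmonic} gives
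\[
\sum_{i\ge i_y}\psi(z_{i,y})\le CL_2(2^y/\theta)\le C\theta^{-1}\lg(i_y+2).
\]
Since $\omega_{i,y}/K_i$ is nonincreasing in $i$, these terms contribute at most
\[
C\theta^{-1}\sum_{y\ge1}\omega_{i_y,y}\frac{\lg(i_y+2)}{K_{i_y}}
\le C\theta^{-1}\sum_{y\ge1}\Big\{\frac{\omega_{i_y,y}}{h(y)}+\frac{\lg(i_y+2)}{2^{i_y}}\Big\}.
\]
The second summand is summable. For the first, let $m$ be large. If $\tau_m<y\le\tau_m^2$, then $2^{i_y}\ge2^{\sqrt{\tau_m}}\ge\tau_m^2$. If $\tau_m^2<y\le\tau_{m+1}$, then $2^{i_y}\ge\tau_{m+1}$. On each of these two ranges the numbers $\omega_{i_y,y}$ therefore sum to at most $1$. Thus
\[
\sum_{\tau_m<y\le\tau_{m+1}}\frac{\omega_{i_y,y}}{h(y)}\le\frac2{h(\tau_m)},
\]
which is summable by \eqref{eq:test}.
\end{proof}

\subsection{Construction of the extremal laws}\label{app:construction}

\begin{lemma}[Repeated coincidences]\label{lem:construction}
Let $N_m$ be integers with $N_1$ larger than a suitable absolute constant and $N_{m+1}\ge2^{N_m}$. Suppose that
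\[
1\le\lambda_m\le N_m,\qquad\sum_m1/\lambda_m=\infty,\qquad1/N_m\le\rho_m\le1/2,\qquad\rho_m\to0 .
\]
There are symmetric laws for $Y,Y'$ in the domain of attraction of the normal law with the following property. Almost surely, for infinitely many $m$, some $n\in[N_m,2^{2^{N_m}}]$ satisfies
\begin{equation}\label{eq:big}
M_n^2\ge c\,\rho_m\lambda_m\,Ln\,\log N_m\ge c\,\rho_m\lambda_m\,Ln\,L_3n .
\end{equation}
If $\sum_m\rho_m<\infty$, then the nonzero values of $|Y'|$ are $\sqrt2$ and numbers $v_m\in[N_m,C2^{N_m}]$, and $\EE[Y'^2\one\{|Y'|=v_m\}]\le C\rho_m$.
\end{lemma}

\begin{proof}
\emph{The laws.} Given numbers $\delta_x\in[0,1/2]$ for $x\ge2$, define
\[
\Pi_1=\alpha_1=1,\qquad\Pi_x=\frac{\Pi_{x-1}}{1-\delta_x},\qquad\alpha_x=\Pi_x-\Pi_{x-1}=\delta_x\Pi_x .
\]
Let $Y_t=\pm(2^{\eta_t}\alpha_{\eta_t})^{1/2}$, where $\PP(\eta_t=x)=2^{-x}$ for $x\ge1$ and the sign is fair and independent. Then $\EE[Y_t^2\one\{\eta_t\le j\}]=\Pi_j$. Define $Y'_t$ in the same way from numbers $\delta'_x$.

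For each $m$ and each integer $g\in[N_m^{1/4},N_m^{1/2}]$, let $\mathcal J_{m,g}$ be the set of integers in $[2^{N_m-g},2^{N_m-g+1})$. These blocks are disjoint. Set $\delta_x=1/g$ on $\mathcal J_{m,g}$ and $\delta_x=0$ elsewhere. Set
\[
y_m=N_m+\lceil\lg(\lambda_m\log N_m)\rceil\in(N_m,2N_m],\qquad\delta'_{y_m}=\rho_m,
\]
and $\delta'_y=0$ elsewhere.

The ratio of successive nonzero values of $2^x\alpha_x$ is at least $2$. Indeed, across the blocks with a given $m$, $\delta_x$ is nondecreasing in $x$. On passing from $m-1$ to $m$, the index jumps by at least $N_m/2$, while the new $\delta_x$ is at least $1/N_m$. The same holds for $Y'$. Since $\delta_x\to0$ and $\delta'_x\to0$, the ratio $\EE[Y^2\one\{Y^2\le2u\}]/\EE[Y^2\one\{Y^2\le u\}]$ tends to $1$, and likewise for $Y'$. Both truncated second moments are thus slowly varying, which is the classical criterion for the domain of attraction of the normal law. If $\sum\rho_m<\infty$, then $\Pi'_y$ is bounded, and the last assertion of the lemma follows from $v_m^2=2^{y_m}\rho_m\Pi'_{y_m}$.

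\emph{The coincidences.} Let $j$ lie in the upper half of $\mathcal J_{m,g}$, and put $x_j=j-g+\lceil\lg g\rceil$. Then $x_j\in\mathcal J_{m,g}$, $0\le j-x_j\le g$, and $y_m\le j<y_{m+1}$. Hence
\[
\frac{\alpha_{x_j}}{\Pi_j}=\frac1g\Big(1-\frac1g\Big)^{j-x_j}\ge\frac1{4g},\qquad\frac{\alpha'_{y_m}}{\Pi'_j}=\rho_m .
\]
For $2^{j-1}<n\le2^j$, which implies $N_m\le n\le2^{2^{N_m}}$, define
\[
F_n=\{\eta_n=x_j,\ \eta'_n=y_m\},\qquad G_n=\{Q_{n-1}\le2^{j+3}\Pi_j,\ Q'_{n-1}\le2^{j+3}\Pi'_j\}.
\]
On $F_n\cap G_n$ we have $Q_n\le9\cdot2^j\Pi_j$ and $Q'_n\le9\cdot2^j\Pi'_j$. Therefore
\[
M_n^2\ge c\,2^{x_j+y_m-j}\frac{\rho_m}g\ge c\,\rho_m2^{y_m-g}\ge c\,\rho_m\lambda_m2^{N_m-g}\log N_m .
\]
This gives \eqref{eq:big}, because $Ln\le j<2^{N_m-g+1}$ and $L_3n\le\log N_m$.

\emph{Their probabilities.} All of $\eta_1,\dots,\eta_{n-1}$ are at most $j$ with probability at least $(1-2^{-j})^{2^j}\ge1/4$. By Markov's inequality, $\sum_{t<n}Y_t^2\one\{\eta_t\le j\}$ exceeds $2^{j+3}\Pi_j$ with probability at most $1/8$. The same holds independently for $Y'$, so $\PP(G_n)\ge1/64$.

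For given $m,g$ there are $2^{N_m-g-1}$ values of $j$. Each contributes $2^{j-1-x_j-y_m}\ge2^{g-y_m}/(4g)$ to $\sum_n\PP(F_n)$. Thus
\[
\sum_n\PP(F_n)\ge\sum_m\ \sum_{N_m^{1/4}\le g\le N_m^{1/2}}\frac1{16\,g\,\lambda_m\log N_m}\ge c\sum_m\frac1{\lambda_m}=\infty .
\]
The events $F_n$ are independent, and $F_n$ is independent of $G_n$. Hence the events $\mathcal E_n=F_n\cap G_n$ satisfy
\[
\sum_n\PP(\mathcal E_n)=\infty,\qquad\PP(\mathcal E_n\cap\mathcal E_{n'})\le\PP(F_n)\PP(F_{n'})\le64^2\,\PP(\mathcal E_n)\PP(\mathcal E_{n'})\quad(n\ne n').
\]
By the lemma of \citet{KS}, these two properties imply that infinitely many $\mathcal E_n$ occur with probability at least $64^{-2}$. Since $M_n$ is symmetric in the first $n$ observations, the event that \eqref{eq:big} holds for infinitely many of the above $n$ is invariant under finite permutations. By the Hewitt--Savage law it has probability one. Each $m$ accounts for only finitely many $n$, so the proof is complete.
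\end{proof}

\subsection{Likelihood comparisons}

We return to the factor model. Suppose that $\|S_n-\Sigma_n\|_n\le1/2$. Then, for $\Sigma\succ0$,
\begin{align}
\ell_n(S_n)-\ell_n(\Sigma)&\ge cn\min\{1,\|\Sigma-S_n\|_n^2\},\label{eq:devlow}\\
\ell_n(S_n)-\ell_n(\Sigma)&\le Cn\|\Sigma-S_n\|_n^2\qquad\text{if }\|\Sigma-S_n\|_n\le1/4.\label{eq:devup}
\end{align}
To see this, let $\lambda_i$ be the eigenvalues of $S_n^{-1}\Sigma$. The left side is $\frac n2\sum_i(\lambda_i^{-1}-1+\log\lambda_i)$. Each summand is at least $c\min\{1,(\lambda_i-1)^2\}$, and is at most $C(\lambda_i-1)^2$ when $\lambda_i\ge1/2$. Moreover $\{\sum_i(\lambda_i-1)^2\}^{1/2}$ is within a factor $2$ of $\|\Sigma-S_n\|_n$, because $\frac12\Sigma_n\preceq S_n\preceq\frac32\Sigma_n$.

\begin{lemma}[Separation from lower orders]\label{lem:under}
Assume \ref{A1} and \ref{A2}. There is $c>0$ such that, almost surely for all large $n$, $\|\Sigma-\Sigma_n\|_n\ge c$ whenever $\Sigma\in\mathcal F_k$ and $q_k<q_0$.
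\end{lemma}

\begin{proof}
Let $U_n$ be the $p\times q_0$ matrix equal to $\Lambda_I^{-\top}D_{f,n}^{-1/2}$ on the rows in $I$ and zero elsewhere. Define $V_n$ in the same way from $J$. Since $I\cap J=\varnothing$, we have $U_n^\top\Psi V_n=0$ for every diagonal $\Psi$. Thus $U_n^\top\Sigma_nV_n=I_{q_0}$, whereas $U_n^\top\Sigma V_n$ has rank at most $q_k$. It follows that $\|U_n^\top(\Sigma-\Sigma_n)V_n\|_F\ge1$.

By \eqref{eq:center}, eventually $D_{f,n}\succeq cI_{q_0}$. By \ref{A2}, the sample variances of the errors in $I\cup J$ converge. Hence $U_n^\top\Sigma_nU_n=I_{q_0}+U_n^\top D_{\varepsilon,n}U_n\preceq CI_{q_0}$ eventually, and likewise for $V_n$. This gives $\|U_n^\top GV_n\|_F\le C\|G\|_n$ for all $G$, and the lemma follows.
\end{proof}

\begin{lemma}[Gain from one extra factor]\label{lem:gain}
In the setting of Theorem~\ref{thm:lower}, let the first two errors have any nondegenerate laws, and let $r_n$ be their sample correlation. Almost surely, for all large $n$,
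\[
T_{k_1,n}-T_{k,n}\ge c\,nr_n^2-C\,Ln\qquad\text{whenever }q_k\le q_0 .
\]
\end{lemma}

\begin{proof}
We use the upper bounds of Theorem~\ref{thm:corr}, whose proof does not depend on this lemma. Part (iii) with $h=L$ gives $\Gamma_n=o(n)$. Hence $r_n\to0$, and \eqref{eq:devlow} and \eqref{eq:devup} apply eventually.

Let $\sigma_1^2,\sigma_2^2$ be the sample variances of the first two errors, let $e_1,e_2$ be coordinate vectors, and put
\begin{equation}\label{eq:Scirc}
S_n^\circ=\Sigma_n+r_n\sigma_1\sigma_2(e_1e_2^\top+e_2e_1^\top).
\end{equation}
Every other pair of latent variables includes a Gaussian one. By Theorem~\ref{thm:corr}(i) and \eqref{eq:contract},
\begin{equation}\label{eq:close}
\|S_n-S_n^\circ\|_n^2=o(Ln/n).
\end{equation}
Moreover $S_n^\circ\in\mathcal F_{k_1}$: append the column $|r_n|^{1/2}\{\sigma_1e_1+\operatorname{sign}(r_n)\sigma_2e_2\}$ to $\Lambda_0D_{f,n}^{1/2}$, and multiply the first two error variances by $1-|r_n|$. By \eqref{eq:devup}, $T_{k_1,n}\ge\ell_n(S_n)-CLn$.

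Choose $u$ supported on $I\cup\{1\}$ and $v$ supported on $J\cup\{2\}$, with $u_1=v_2=1$ and $\Lambda_0^\top u=\Lambda_0^\top v=0$. By \eqref{eq:center}, eventually $\sigma_1^2\le u^\top\Sigma_nu\le C\sigma_1^2$ and $\sigma_2^2\le v^\top\Sigma_nv\le C\sigma_2^2$. With $U_n,V_n$ as in the preceding proof (empty if $q_0=0$), put
\[
\widetilde U=\big[(u^\top\Sigma_nu)^{-1/2}u\ \ U_n\big],\qquad\widetilde V=\big[(v^\top\Sigma_nv)^{-1/2}v\ \ V_n\big].
\]
These matrices are supported on disjoint sets of rows and satisfy $\|\widetilde U^\top G\widetilde V\|_F\le C\|G\|_n$. Direct multiplication gives
\[
\widetilde U^\top S_n^\circ\widetilde V=\diag(c_nr_n,I_{q_0}),\qquad c\le c_n\le1 .
\]
If $\Sigma\in\mathcal F_k$ with $q_k\le q_0$, then $\widetilde U^\top\Sigma\widetilde V$ is singular. Its distance from the displayed matrix is therefore at least $c_n|r_n|$, and so $\|\Sigma-S_n^\circ\|_n\ge c|r_n|$. By \eqref{eq:close} and \eqref{eq:devlow}, $T_{k,n}\le\ell_n(S_n)-cnr_n^2+CLn$.
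\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:corr}}

\begin{proof}[Proof of the upper bounds]
Adding constants to $Y$ and $Y'$ changes neither $r_n$ nor the moment conditions. We may therefore assume that neither has an atom at zero. In \eqref{eq:beta}, take $K_i=1$ for (i), $K_i=\lg(i+2)$ for (ii), and the sequence of Lemma~\ref{lem:pairs} for (iii). For $2^j<n\le2^{j+1}$, the number $\beta_j$ is then at most a constant times the claimed envelope. By Lemma~\ref{lem:one}, it suffices to show that $M_n^2=o(\beta_j)$ almost surely.

Let $(Y_0,Y'_0)$ be a further independent observation, with levels $\nu_0,\nu'_0$, and put
\[
\sigma_j=\frac{Y_0^2}{Y_0^2+Q_{2^j}},\qquad\sigma'_j=\frac{Y_0'^2}{Y_0'^2+Q'_{2^j}} .
\]
If $t\le n$ and $n>2^j$, then $Q_n$ is at least $Y_t^2$ plus the sum of squares over the first $2^j$ positive indices other than $t$. A union bound over $t\le2^{j+1}$ gives, for $0<\theta\le1$,
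\begin{align}
\PP\Big(\max_{2^j<n\le2^{j+1}}M_n^2>\theta\beta_j\Big)&\le2^{j+1}\,\PP(2^{j+1}\sigma_j\sigma'_j>\theta\beta_j),\label{eq:union1}\\
\PP\Big(\max_{2^j<n\le2^{j+1}}\max_{t\le n}\frac{Y_t^2Y_t'^2}{Q_n}>\theta\beta_j\Big)&\le2^{j+1}\,\PP(\sigma_jY_0'^2>\theta\beta_j).\label{eq:union2}
\end{align}

Let $\kappa_j$ be the largest $k\in\{0,\dots,j\}$ such that $Q_{2^j}\ge2^{j-2}A_k$ and $Q'_{2^j}\ge2^{j-2}A'_k$. It is independent of observation $0$, and \eqref{eq:lowerQ} gives
\[
\PP(\kappa_j=j-d)\le\pi_d:=C\exp(-2^{d-5}).
\]
The event $\kappa_j=0$ contributes at most $2^{j+1}\pi_j$ to either right side above, which is summable. On $\{\kappa_j=k\}$ with $k\ge1$, put $x=\min\{\nu_0,k\}$ and $y=\min\{\nu'_0,k\}$. Then
\[
\sigma_j\le4\cdot2^{x-k}w_k(x),\qquad\sigma'_j\le4\cdot2^{y-k}w'_k(y).
\]
A given value of $x$ has probability at most $2^{1-x}$, and likewise for $y$. Also $\beta_j\ge\beta_k$.

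For (iii), write $j=k+d$ and sum over $k$ and $d$. The sum over $j$ of the right side of \eqref{eq:union1} is at most
\[
C+8\sum_{d\ge0}2^d\pi_d\,H(2^{-d-5}\theta).
\]
This is finite by Lemma~\ref{lem:pairs}. The Borel--Cantelli lemma, applied along a sequence $\theta\downarrow0$, proves (iii).

For (i) and (ii), $Q'_n\ge cn$ eventually, so it suffices to sum \eqref{eq:union2}. In the same way, the sum is at most
\[
C+4\Big(\sum_{d\ge0}2^d\pi_d\Big)\,\EE\sum_{i\ge0}\Phi_i\Big(\frac{4Y'^2}{\theta B_i}\Big).
\]
By Lemma~\ref{lem:block},
\[
\sum_{i\ge0}\Phi_i(z/B_i)\le Cz\Big\{1+\sum_{i\ge0}\frac{\psi(z/B_i)}{K_i}\Big\}.
\]
If $K_i=1$, this is at most $CzL_2z$ by \eqref{eq:harmonic}, which proves (i).

Now let $K_i=\lg(i+2)$ and $z>1$. For $i\le\frac14\lg z$ we have $B_i\le\sqrt z$, so these terms of the last sum total at most $(1+\frac14\lg z)/(1+\frac12\lg z)\le1$. For larger $i$ we have $K_i\ge cL_2z$, so those terms total $O(1)$ by \eqref{eq:harmonic}. The whole expression is at most $Cz$, which proves (ii).
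\end{proof}

\begin{proof}[Proof of the lower bounds]
By Lemma~\ref{lem:one}, it suffices to prove each statement for $M_n^2$, after replacing $b_n$ by $b_n+Ln$ in (ii). We apply Lemma~\ref{lem:construction} three times.

For (i), take $\lambda_m=1$ and $\rho_m=m/\log N_m$. Let $N_m$ grow so fast that $\rho_m\le2^{-m}$ and $\varphi(x)\le4^{-m}L_2x$ for $x\ge N_m$. Then \eqref{eq:big} gives $M_n^2\ge cm\,Ln$, while
\[
\EE[Y'^2\varphi(|Y'|)]\le\varphi(\sqrt2)+C\sum_m\rho_m4^{-m}\log N_m<\infty .
\]

For (ii), take $\lambda_m=1$ and $\rho_m=2^{-m}$. Let $N_m$ grow so fast that $b_n\le4^{-m}Ln\,L_3n$ for $n\ge N_m$. Then $\EE Y'^2<\infty$, and \eqref{eq:big} gives $M_n^2\ge c2^mb_n$.

For (iii), put $h_m=h(\tau_{m+2})$ and $s_m=\sum_{l=1}^m1/h_l$. Then $s_m\le m$ and $s_m\to\infty$. Take
\[
N_m=\tau_m,\qquad\lambda_m=h_ms_m,\qquad\rho_m=s_m^{-1/2}.
\]
By the Abel--Dini theorem, $\sum1/\lambda_m=\infty$. Discard the indices with $\lambda_m>\tau_m$, whose contribution to this series is finite, and finitely many initial indices. The remaining subsequence satisfies the hypotheses of the lemma. Since $h(n)\le h_m$ for $n\le2^{2^{N_m}}=\tau_{m+2}$, inequality \eqref{eq:big} gives $M_n^2\ge c\,s_m^{1/2}Ln\,L_3n\,h(n)$.
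\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
By Proposition~\ref{prop:reduction}, $\widehat q_n>q_0$ implies $\Gamma_n\ge\min\{d_{\min}b_n,n/8\}$. Markov's inequality gives the stated probability bound.

By Lemma~\ref{lem:under}, \eqref{eq:contract}, \eqref{eq:devlow} and Proposition~\ref{prop:reduction}, there are $c,c'>0$ such that, almost surely for all large $n$, the inequality $\Gamma_n\le c'n$ implies $T_{k_0,n}-T_{k,n}\ge cn$ whenever $q_k<q_0$. Since $b_n=o(n)$, it follows that, almost surely for all large $n$,
\[
\Gamma_n<\min\{d_{\min},1\}\,b_n\quad\Longrightarrow\quad\widehat q_n=q_0 .
\]
Consistency in probability follows from $\EE\Gamma_n\le s^2$ and $b_n\to\infty$.

For strong consistency it suffices that $\Gamma_n=o(b_n)$ almost surely. Under \ref{P0}, the product of two distinct centered latent variables has mean zero and finite variance, by independence. The Hartman--Wintner law, applied to these products and to the variables themselves, gives $\Gamma_n=O(L_2n)$. Under \ref{P1} or \ref{P2}, at least one member of each pair of latent variables satisfies the moment condition, so Theorem~\ref{thm:corr}(i) or (ii) applies. Under \ref{P3}, use Theorem~\ref{thm:corr}(iii).
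\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
In each case, the corresponding part of Theorem~\ref{thm:corr} provides laws for the first two errors that have the stated properties and satisfy $\limsup nr_n^2/(b_n+Ln)=\infty$ almost surely. By Lemma~\ref{lem:gain}, there are then infinitely many $n$ at which
\[
T_{k_1,n}-b_nd_{k_1}>T_{k,n}-b_nd_k\qquad\text{for all }k\text{ with }q_k\le q_0 .
\]
At every such $n$, the selected order exceeds $q_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dependent}}

We use the following consequence of Theorem~1 and Corollary~2 of \citet{EL} and the zero--one law. Let $\zeta_t$ be iid with mean zero, and put
\[
\lambda=\limsup_{x\to\infty}\frac{L_2x}{Lx}\,\EE[\zeta_1^2\one\{|\zeta_1|\le x\}].
\]
If $\EE[\zeta_1^2/L|\zeta_1|]<\infty$ and $\lambda=0$, then $\sum_{t\le n}\zeta_t=o(\sqrt{nLn})$ almost surely. If $\lambda=\infty$, then $\limsup|\sum_{t\le n}\zeta_t|/\sqrt{nLn}=\infty$ almost surely.

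\begin{proof}
(i) Let $\zeta_t$ be an entry of $(X_t-\EE X_t)(X_t-\EE X_t)^\top-\Sigma_0$. The hypothesis gives $\EE[\zeta_1^2L_2|\zeta_1|/L|\zeta_1|]<\infty$. Since $L_2x/Lx$ decreases to zero, dominated convergence gives $\lambda=0$. Together with the Hartman--Wintner law for the sample mean, this yields $n\|S_n-\Sigma_0\|_F^2=o(Ln)$ almost surely.

The rest is the argument of \citet{NH}. By compactness and (M2), the margin in (M3) holds on the whole of each optimal class, with a smaller constant. Let $\Sigma$ belong to such a class, and let $\Sigma'\in\mathcal G_*$ be a nearest point, at distance $d$. Inversion is Lipschitz on the compact classes, so
\[
\ell_n(\Sigma)-\ell_n(\Sigma')\le-cnd^2+Cn\|S_n-\Sigma_0\|_F\,d\le C'n\|S_n-\Sigma_0\|_F^2 .
\]
All optimal classes contain $\mathcal G_*$, so their maximized likelihoods differ by $o(Ln)$. The other classes lose an amount of order $n$, because $S_n\to\Sigma_0$. The separation of the counts now gives the result.

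(ii) Choose $1\le z_m\uparrow\infty$ so fast that
\[
\varphi(\sqrt{2z_m})\le4^{-m}\frac{z_m^2L_2z_m}{Lz_m}\quad\text{and}\quad\sum_mp_mz_m\le\frac12,\qquad\text{where }p_m=\frac{m\,Lz_m}{z_m^2L_2z_m}.
\]
Let $Z$ have mass $p_m$ at $z_m$, and place its remaining mass at the positive point that makes $\EE Z=1$. Let $X=\sqrt Z(\pm1,\pm1)^\top$, with fair signs independent of each other and of $Z$. Then $X$ has mean zero and covariance $I_2$, and $\EE\varphi(\|X\|)<\infty$.

The product of the two coordinates is $\pm Z$. Evaluating at $x=z_m$ shows that it has $\lambda=\infty$. Since $S_n\to I_2$ and $n\|\bar X_n\|^2=O(L_2n)$, the sample correlation satisfies $\limsup nr_n^2/Ln=\infty$ almost surely. Eventually $S_n$ lies in the class of order $1$ and its diagonal part lies in the class of order $0$, with or without the compactness bounds. The likelihood gain is then $-\frac n2\log(1-r_n^2)\ge nr_n^2/2$, which exceeds the BIC penalty gap infinitely often.
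\end{proof}

\end{document}
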